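\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,natbib}

\newtheorem{thm}{Theorem}
\newtheorem{asm}{Assumption}
\newtheorem{lem}{Lemma}

\newcommand{\G}{\mathcal{G}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\bh}{\widehat{\beta}}
\newcommand{\gn}[1]{\|#1\|_{2,1,\G}}

\title{How Many Groups Does the Overlapping Grouped Lasso Select?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The overlapping grouped lasso splits a coefficient vector into pieces supported on groups, and the number of nonzero pieces serves as its measure of sparsity. We ask how large this number is for a typical signal. Suppose the groups are sliding windows of length $L$ with overlap $D$, and the signal has Gaussian coefficients on a stretch of $m\ge2$ window lengths. We prove that the expected number of groups used is, up to absolute constants,
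\[
m^2\log\left(1+\frac{\min(D,L^{1/3})}{m}\right),
\]
although $m+1$ groups cover the support. Under an orthonormal design, the estimator obeys the same law from the usual noise-level tuning up to a constant fraction of the signal strength, while its selection of variables is nearly exact. For regular collections of groups of size $L$, the excess factor is at most of order $\sqrt{L\log(2D)}$, and it can reach $\sqrt L$. The proofs rest on an identity, valid for every collection, that expresses the number of selected groups as the degrees of freedom of a fit to the \emph{variances} of the data.
\end{abstract}

\section{Introduction}

We work in the linear model $\mathbf y=\X\beta^0+\epsilon$, with $n$ observations and $p$ predictors, where the nonzero entries of $\beta^0$ are expected to fill out a few members of a known collection of groups. For disjoint groups, the standard estimator is the grouped lasso of \citet{yuan}. \citet{jacob} extended it to overlapping groups. Their penalty writes a vector as a sum of pieces, one on each group, so as to minimize the total Euclidean length of the pieces. The groups with a nonzero piece are the ones reported to the analyst.

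\citet{percival} studied the effect of a complex collection of groups on this procedure. He measured the sparsity of a vector $\beta$ by the number $M(\beta)$ of nonzero pieces in a norm minimizing decomposition, and stated finite sample bounds under the hypothesis $M(\beta^0)\le s$. In his simulations, the groups are windows of consecutive predictors and the signal occupies a run of consecutive windows. This raises a question. \emph{If we draw a signal at random on such a run, how large is $M(\beta^0)$, and how many groups does the estimator select?}

It is known that $M(\beta)$ need not be the size of a smallest cover of the support. \citet{obozinski} introduced the group-support for this reason, computed it in small examples, and gave conditions for estimating it consistently in fixed dimension. \citet{baldassarre} studied the hardness of selecting a cover and the limits of convex relaxations of that problem. Measurement bounds such as those of \citet{rao} take the number of active groups as an input. We know of no earlier estimate of this number for a random signal. The elementary bounds leave a gap of a factor equal to the overlap, and both extremes occur for particular signals.

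This paper makes the following contributions.
\begin{enumerate}
\item For every collection of groups, we give an exact formula for the expected number of selected groups in a Gaussian model, and derive upper and lower bounds from it (Theorem~\ref{thm:general}).
\item For sliding windows, we determine this number up to absolute constants, jointly in the length of the signal, the size of the groups and the overlap (Theorem~\ref{thm:windows}). This is our main result.
\item For regular collections, we find the largest possible excess as a function of the group size, up to a factor $\sqrt{\log(2D)}$, where $D$ is the overlap (Theorem~\ref{thm:regular}).
\item We show that the excess for windows persists as $n\to\infty$, for any nondegenerate design (Theorem~\ref{thm:asym}).
\end{enumerate}

Several ideas come from earlier work. Counting active constraints through the identity of \citet{stein} is the method of \citet{meyer} for shape restricted regression and of \citet{zou} for the lasso. We need the version of the identity for scale parameters; see \citet{hudson}. For windows, our variance fit is a mixture of translates of a box, as in uniform deconvolution \citep{gj}. The logarithm and the cube root in our answer have counterparts for a single monotone fit, whose number of pieces is logarithmic for a flat target \citep{sparre} and of cube root order for a strictly monotone one \citep{meyer,groeneboom}. Our problem couples about $m$ such fits, and the coupling produces the factor $m^2$.

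Sections~\ref{sec:notation} and~\ref{sec:ogl} set up notation and the variance fit. Section~\ref{sec:finite} contains the finite sample results and Section~\ref{sec:asym} the asymptotic one. All proofs are in the appendix.

\section{Notation}\label{sec:notation}

Let $\G$ be a collection of subsets of $\I=\{1,\dots,p\}$ that covers $\I$, and let $D$ be the largest number of groups containing one predictor. This is the quantity $\G_{\rm overlap}$ of \citet{percival}. We write $\one_g$ for the indicator vector of $g$, and $\alpha_g$ for the vector equal to $\alpha$ on $g$ and zero elsewhere. Products and quotients of vectors are taken entrywise, and $\|\cdot\|$ is the Euclidean norm. The letters $c,C$ denote positive absolute constants that may change from line to line, and $x\asymp x'$ means $cx'\le x\le Cx'$.

A decomposition of $\beta$ is a family $\{v_g\}_{g\in\G}$ with ${\rm supp}(v_g)\subseteq g$ and $\sum_gv_g=\beta$. It \emph{uses} the groups with $v_g\ne0$. The overlapping grouped norm is
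\[
\gn{\beta}=\min\sum_{g\in\G}\|v_g\|,
\]
with the minimum over all decompositions. We let $M(\beta)$ be the least number of groups used by a decomposition attaining this minimum.

The dual norm is $\max_g\|\alpha_g\|$. Hence $\alpha$ is a subgradient of the norm at $\beta$ if and only if $\max_g\|\alpha_g\|\le1$ and $\alpha^T\beta=\gn\beta$. For such an $\alpha$, the equality case of the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:align}
v_g=\|v_g\|\,\alpha_g\quad\text{for all $g$, in every norm minimizing decomposition of $\beta$.}
\end{equation}

For a small example, take $\G=\{\{1,2\},\{2,3\},\{3,4\}\}$ and a vector $\beta$ with no zero entry. The two outer groups cover the support. By~\eqref{eq:align}, the decomposition on these two groups minimizes the norm exactly when
\[
\frac{\beta_2^2}{\beta_1^2+\beta_2^2}+\frac{\beta_3^2}{\beta_3^2+\beta_4^2}\le1,
\]
that is, when $|\beta_2\beta_3|\le|\beta_1\beta_4|$. A standard Gaussian $\beta$ therefore uses the middle group with probability $1/2$.

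\section{The Overlapping Grouped Lasso as a Variance Fit}\label{sec:ogl}

The overlapping grouped lasso is
\begin{equation}\label{eq:ogl}
\bh=\underset{\beta\in\R^p}{\rm argmin}\ \frac1n\|\mathbf y-\X\beta\|^2+2\lambda\gn\beta .
\end{equation}
Until Section~\ref{sec:asym} we assume $\X^T\X=nI$. Then $\bh$ minimizes $\|Y-\beta\|^2+2\lambda\gn\beta$, where $Y=\X^T\mathbf y/n$. We allow $\lambda=0$, in which case $\bh=Y$.

For $\mu\in[0,\infty)^\G$, define
\[
\zeta(\mu)=\lambda\one+\sum_{g}\mu_g\one_g,\qquad
\Phi_Y(\mu)=\sum_{i}\frac{Y_i^2}{\zeta_i(\mu)}+\sum_g\mu_g .
\]
The next lemma is a penalized form of a variational formula of \citet{obozinski}.

\begin{lem}\label{lem:var}
Suppose $Y$ has no zero entry. Then $\Phi_Y$ has a minimizer, and all minimizers give the same vector $\zeta$, which has positive entries. A point $\mu$ is a minimizer if and only if $\alpha=Y/\zeta(\mu)$ satisfies
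\begin{equation}\label{eq:kkt}
\|\alpha_g\|\le1\text{ for all }g,\qquad \|\alpha_g\|=1\text{ whenever }\mu_g>0 .
\end{equation}
Moreover $\bh=Y-\lambda\alpha$, and the norm minimizing decompositions of $\bh$ are exactly the families $v_g=\mu_g\alpha_g$ with $\mu$ a minimizer.
\end{lem}

The selected groups thus depend only on the squares $Y_i^2$, to which $\zeta$ is fitted as a scale profile. Suppose now that
\begin{equation}\label{eq:scale}
Y_i=s_iz_i,\qquad s_i>0,\qquad z\sim N(0,I_p),
\end{equation}
as is the case when both the coefficients and the noise are Gaussian. Put $\xi_i=z_i^2-1$. Let $\mu^*,\zeta^*,\alpha^*$ be the objects of Lemma~\ref{lem:var} for the deterministic input $s=(s_i)$, and set $\pi_i=s_i^2/\zeta^*_i$. For any $\mu$, write
\[
w=\zeta(\mu)/\zeta^*,\qquad f=w-\one,\qquad A(\mu)=\sum_i\pi_i\xi_if_i,\qquad \Delta(\mu)=\Phi_Y(\mu^*)-\Phi_Y(\mu).
\]
Here $A$ measures how much the fit follows the fluctuations of $Y_i^2$, and $\Delta$ is the resulting gain in the objective. When no $\mu$ is specified, these quantities are evaluated at a minimizer of $\Phi_Y$.

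\section{Finite Sample Results}\label{sec:finite}

Our first result holds for all collections of groups.

\begin{thm}\label{thm:general}
Assume~\eqref{eq:scale} and let $\lambda\ge0$. Almost surely, the derivatives $h_i=\partial\log\zeta_i/\partial\log|Y_i|$ exist, lie in $[0,1]$, and sum to $M(\bh)$. Furthermore,
\begin{equation}\label{eq:cov}
\E M(\bh)=\sum_{i}{\rm Cov}\big(z_i^2,\log\zeta_i\big),
\end{equation}
and
\begin{equation}\label{eq:sandwich}
\tfrac12\,\E\Delta\ \le\ \E\sum_i\pi_ih_i\ \le\ 7\,\E A .
\end{equation}
\end{thm}

Equation~\eqref{eq:cov} is the analogue, for a scale fit, of the covariance formula for degrees of freedom. When the $\pi_i$ are comparable, \eqref{eq:sandwich} turns the counting problem into an optimization problem. In particular, any trial point $\mu$ gives a lower bound, because $\Delta\ge\Delta(\mu)$.

We apply this to the following model.

\begin{asm}\label{asm:windows}
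Let $L=bD$, where the stride $b$ divides $p$. The groups are the windows $g_u=\{u+1,\dots,u+L\}\subseteq\I$ with $u$ a multiple of $b$. The support $H$ of $\beta^0$ is an interval that is a union of windows, and $m=\lfloor|H|/L\rfloor\ge2$. The coefficients $\beta^0_i$, $i\in H$, are independent $N(0,\tau^2)$ with $\tau>0$, and are independent of $\epsilon$.
\end{asm}

The smallest cover of $H$ has $m$ or $m+1$ windows. Define
\[
\Psi=m^2\log\left(1+\frac{\min(D,L^{1/3})}{m}\right).
\]

\begin{thm}\label{thm:windows}
Let Assumption~\ref{asm:windows} hold, with $\X^T\X=nI$ and $\epsilon\sim N(0,\sigma^2I)$ for some $\sigma\ge0$. Suppose
\begin{equation}\label{eq:tuning}
30\,\sigma\sqrt{\frac{L+\log|\G|}{n}}\ \le\ \lambda\ \le\ \frac{\tau\sqrt L}{2}.
\end{equation}
Then
\begin{gather}
c\Psi\le\E M(\bh)\le C\Psi,\label{eq:main}\\
\PP\big(M(\bh)\ge c\Psi\big)\ge1-Cm/\Psi,\label{eq:prob}\\
\E\,|{\rm supp}(\bh)\setminus H|\le C,\qquad \E\,|H\setminus{\rm supp}(\bh)|\le C\Psi.\label{eq:supp}
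\end{gather}
In particular, taking $\sigma=\lambda=0$, we have $\E M(\beta^0)\asymp\Psi$.
\end{thm}

The proof is in Appendix~\ref{app:windows}. Some comments follow.

\begin{enumerate}
\item \emph{There are three regimes.} Writing $\rho=\min(D,L^{1/3})$, we have
\[
\Psi\asymp\begin{cases}
mD,& D\le\min(m,L^{1/3}),\\
mL^{1/3},& L^{1/3}\le\min(m,D),\\
m^2\log(2\rho/m),& m\le\rho .
\end{cases}
\]
In the first regime, a constant fraction of all windows inside $H$ is selected. In the second, the count has saturated: raising the overlap from $L^{1/3}$ to $L$ changes it by at most a constant factor. In the third, the count grows faster than the length of the signal. By~\eqref{eq:prob}, whenever the excess factor $\Psi/m$ diverges, the excess occurs with probability tending to one.

\item \emph{Structured sparsity is far from additive.} A vector supported on one window has $M\le1$. Yet with stride one and $L\ge m^3$, a sum of $m$ independent Gaussian vectors on adjacent disjoint windows uses at least $cm^2$ windows on average. Already for $m=2$, the count is of order $\log L$.

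\item \emph{The variables are right even when the groups are too many.} Since $\Psi\le mL^{1/3}$, the estimator misses a fraction $O(L^{-2/3})$ of the support and adds $O(1)$ false variables, on average. The extra groups lie inside the true support.

\item \emph{Shrinkage does not remove the extra groups.} The left side of~\eqref{eq:tuning} is the usual order of $\lambda$ for suppressing pure noise groups. The right side is half the typical length of the signal on a window. The order of $\E M(\bh)$ is the same throughout this range.

\item \emph{Typical signals differ from both extremes.} The vector $\sum_{g\subseteq H}\one_g$ uses every window inside $H$, which is of order $mD$ windows. A vector with entries of constant magnitude on $H$ uses at most $2m$; see Step~1 of the proof. A simulation with coefficients $\pm1$ and little noise would therefore hide the effect.

\item \emph{Bounds indexed by $M(\beta^0)$ pay for $\Psi$ groups.} For these signals, the hypothesis $M(\beta^0)\le s$ of \citet{percival} requires $s$ of order $\Psi$. It cannot be read as saying that the support is a union of $s$ groups.
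\end{enumerate}

The exponent $1/3$ reflects the geometry of windows. Our next result bounds the excess for any geometry in which the predictors play equal roles. Call $\G$ \emph{regular} if every group has $L$ elements and every predictor lies in exactly $D$ groups.

\begin{thm}\label{thm:regular}
Let $\G$ be regular, let the $Y_i$ be independent $N(0,s^2)$ with $s>0$, and let $0\le\lambda\le s\sqrt L/2$. Then
\[
\E M(\bh)\le C\,\frac pL\,\min\Big(D,\sqrt{L\log(2D)}\Big).
\]
Conversely, let $L$ be a power of $4$ and let $2L$ divide $p$. There is a regular collection with $D=\sqrt L$ that contains a partition of $\I$ and has $\E M(\bh)\ge c\,(p/L)\sqrt L$ for all such $\lambda$.
\end{thm}

\section{Asymptotic Results}\label{sec:asym}

We now fix $p$ and $\G$, let $n$ grow, and drop the orthogonality of the design.

\begin{asm}\label{asm:asym}
The matrix $\X^T\X/n$ converges to a positive definite limit, the errors are i.i.d.\ with mean zero and finite variance, and $\lambda\to0$.
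\end{asm}

\begin{thm}\label{thm:asym}
Let Assumptions~\ref{asm:windows} and~\ref{asm:asym} hold. Almost surely, $\beta^0$ has a unique norm minimizing decomposition. With probability tending to one, in every norm minimizing decomposition of $\bh$, the windows used inside $H$ are exactly those used by $\beta^0$. Their expected number thus converges to $\E M(\beta^0)\asymp\Psi$.
\end{thm}

\begin{enumerate}
\item \emph{More data does not reduce the count.} The extra groups belong to the decomposition of $\beta^0$ itself. The continuity argument that transfers them to $\bh$ follows \citet{obozinski}. What is new is the size of the limit.
\item \emph{The excess enters the adaptive procedure.} The theorem allows $\lambda=0$. It therefore describes the decomposition of the least squares estimate, from which \citet{percival} builds his adaptive weights. On average, of order $\Psi$ windows inside $H$ receive a finite weight.
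\end{enumerate}

\section{Discussion and Conclusions}

When groups overlap, the norm uses its freedom to follow local fluctuations in the size of the coefficients. Each degree of freedom spent in this way appears as one more selected group. For sliding windows we have found the order of the resulting count. It stays proportional to the size of a smallest cover exactly when the overlap is bounded. A long list of selected groups should therefore not be taken as evidence of many separate effects.

Our finite sample results assume Gaussian coefficients and an orthonormal design, and we have not identified sharp constants. We also leave open how much of the excess is removed by the second stage of the adaptive procedure.

\appendix
\section{Proofs}

\subsection{Auxiliary Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:var}]
The function $\Phi_Y$ is convex, lower semicontinuous and coercive. Its first term is strictly convex in $\zeta$, and is infinite if some $\zeta_i=0$. This gives existence, and the uniqueness and positivity of $\zeta$. Since $\partial\Phi_Y/\partial\mu_g=1-\|\alpha_g\|^2$, the optimality conditions are~\eqref{eq:kkt}.

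Let $\mu$ be a minimizer and put $\beta=Y-\lambda\alpha=\sum_g\mu_g\alpha_g$. Then $\gn\beta\le\sum_g\mu_g=\alpha^T\beta\le\gn\beta$. So this decomposition minimizes the norm and $\alpha$ is a subgradient at $\beta$, which shows $\beta=\bh$. By~\eqref{eq:align}, any other norm minimizing decomposition has the form $\mu_g'\alpha_g$, with $\|\alpha_g\|=1$ when $\mu'_g>0$. As $\alpha$ has no zero entry, $\zeta(\mu')=\zeta$. Hence $\mu'$ satisfies~\eqref{eq:kkt}.
\end{proof}

From $|\alpha_i|\le1$ and $\sum_g\mu_g=\sum_i(\zeta_i-\lambda)\alpha_i^2\le\sum_i|Y_i|$, we also obtain
\begin{equation}\label{eq:crude}
|Y_i|\le\zeta_i\le\lambda+\sum_j|Y_j| .
\end{equation}

\begin{lem}\label{lem:jac}
The map $Y\mapsto\zeta$ is locally Lipschitz on $(\R\setminus\{0\})^p$. Let $V$ be the span of the indicators of the groups used by some norm minimizing decomposition of $\bh$. For almost every $Y$, we have $M(\bh)=\dim V$ and
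\begin{equation}\label{eq:jac}
Y_j\frac{\partial\zeta_i}{\partial Y_j}=\Pi_{ij}\zeta_j,\qquad \Pi=W^{-1/2}PW^{1/2},
\end{equation}
where $W={\rm diag}(Y_i^2/\zeta_i^3)$ and $P$ is the orthogonal projection onto $W^{1/2}V$. The entries of $\Pi$ are bounded by a constant depending only on $\G$. In particular, $h_i=P_{ii}\in[0,1]$ and $\sum_ih_i=M(\bh)$.
\end{lem}

\begin{proof}
By~\eqref{eq:crude}, minimizers stay bounded and $\zeta$ stays away from zero as $Y$ varies locally. Condition~\eqref{eq:kkt} passes to limits, so $\zeta$ is continuous.

We use three standard facts about semialgebraic sets \citep{bcr}. Sets defined by first order formulas in polynomial inequalities are semialgebraic. The boundary of a semialgebraic set is Lebesgue null. A continuous semialgebraic function on a segment is piecewise $C^1$ and monotone, with finitely many pieces, and so is absolutely continuous.

Let $\mathcal U(Y)$ be the set of groups with $\mu_g>0$ for some minimizer. By the first two facts, $\mathcal U$ is constant near almost every $Y$. Work in such a neighborhood. If $\mathcal U$ is empty, then $\zeta=\lambda\one$ and the claims are trivial. Otherwise, let the columns of $B$ be a basis of $V$ chosen among the $\one_g$, $g\in\mathcal U$. Then
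\[
\zeta\in\lambda\one+V,\qquad B^T(Y^2/\zeta^2)=\one .
\]
Since $B^TWB$ is invertible, the implicit function theorem shows that $\zeta$ is smooth there. Differentiating gives $B^TW(\zeta\,dY/Y-d\zeta)=0$, and so
\[
d\zeta=B(B^TWB)^{-1}B^TW\,(\zeta\,dY/Y).
\]
This is~\eqref{eq:jac}.

It follows that $Y\mapsto\zeta-\lambda\one$ is a submersion into $V$. For almost every $Y$, its value therefore avoids the finitely many proper subspaces of $V$ spanned by indicators of groups. Hence $M(\bh)\ge\dim V$. By Carath\'eodory's theorem, $\zeta-\lambda\one$ is a nonnegative combination of at most $\dim V$ of the $\one_g$, $g\in\mathcal U$. This combination satisfies~\eqref{eq:kkt}, so $M(\bh)\le\dim V$.

For a fixed $B$ of full column rank, the matrices $B(B^TWB)^{-1}B^TW$ are bounded uniformly over positive diagonal $W$ \citep{stewart}. There are finitely many choices of $B$, so $\Pi$ is bounded. Thus $\zeta$ is continuous, is absolutely continuous on segments, and has a locally bounded gradient almost everywhere. It is therefore locally Lipschitz.
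\end{proof}

\begin{lem}\label{lem:stein}
Assume~\eqref{eq:scale}. If $\phi$ is $C^1$ on $[0,\infty)$ with bounded derivative, then
\begin{equation}\label{eq:stein}
\E[\xi_i\phi(w_i)]=\E[h_iw_i\phi'(w_i)].
\end{equation}
For any fixed $H\subseteq\I$,
\begin{equation}\label{eq:stein2}
\E\Big(\sum_{i\in H}\pi_i(\xi_if_i-h_iw_i)\Big)^2\le\E\sum_{i\in H}\pi_i^2\big(2z_i^2f_i^2+h_iw_i^2\big).
\end{equation}
\end{lem}

\begin{proof}
The function $w_i$ is even in $z_i$, grows at most linearly by~\eqref{eq:crude}, and satisfies $z_i\,\partial w_i/\partial z_i=h_iw_i$. If $\varphi$ is the standard normal density, then $(x^2-1)\varphi(x)=-(x\varphi(x))'$. Integration by parts on $(0,\infty)$ gives~\eqref{eq:stein}.

For~\eqref{eq:stein2}, we use the second order Stein formula \citep[Section 2.4]{bellec}. If $t$ has a density proportional to $e^{-\psi}$ with $\psi$ of class $C^2$, and $F$ is a smooth vector field with compact support, then
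\[
\E(\nabla\psi^TF-{\rm div}F)^2=\E\big[F^T(\nabla^2\psi)F+{\rm tr}((\nabla F)^2)\big].
\]
Take $t_i=\log|z_i|$, so that $\nabla\psi=\xi$ and $\nabla^2\psi={\rm diag}(2z_i^2)$. Take $F_i=\pi_if_i$ for $i\in H$ and $F_i=0$ otherwise. By Lemma~\ref{lem:jac} and~\eqref{eq:crude}, $F$ is locally Lipschitz in $t$, and both $F$ and $\nabla_tF$ are $O(1+\|z\|)$. The formula therefore extends to $F$ by truncation and mollification. Finally, ${\rm div}F=\sum_{i\in H}\pi_ih_iw_i$, and since $\sum_jP_{ij}^2=h_i$,
\[
{\rm tr}((\nabla F)^2)=\sum_{i,j\in H}P_{ij}^2\,\pi_iw_i\,\pi_jw_j\le\sum_{i\in H}h_i\pi_i^2w_i^2 .\qedhere
\]
\end{proof}

The last lemma is a discrete bound on the energy of a taut string; compare \citet{lifshits} for the Brownian case.

\begin{lem}\label{lem:string}
Let $\xi_1,\dots,\xi_N$ be independent copies of $z_1^2-1$. Let $\theta\ge\sqrt N$ and $\eta>0$, and put
\[
\Gamma=\sup_{f\in\R^N}\Big\{\sum_{x=1}^N\xi_xf_x-\eta\|f\|^2-\theta\sum_{x=1}^{N-1}|f_{x+1}-f_x|\Big\}.
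\]
Then $\E\Gamma\le C/\eta$.
\end{lem}

\begin{proof}
For $q=1,2,4,\dots$, split $\{1,\dots,N\}$ into at most $q$ intervals of length at most $\lceil N/q\rceil$. Let $\xi^{(q)}$ be the vector obtained by averaging $\xi$ over each interval. Call $q$ good if all partial sums of $\xi-\xi^{(q)}$ lie in $[-\theta,\theta]$. Every $q\ge N$ is good. For $q<N$, the inequalities of Doob and Rosenthal for eighth moments show that $q$ fails to be good with probability at most $Cq(N/q)^4\theta^{-8}\le Cq^{-3}$.

If $q$ is good, summation by parts gives $(\xi-\xi^{(q)})^Tf\le\theta\sum_x|f_{x+1}-f_x|$, and so $\Gamma\le\|\xi^{(q)}\|^2/(4\eta)$. Also $\E\|\xi^{(q)}\|^4\le Cq^2$. Using the first good $q$ and the Cauchy--Schwarz inequality, we get $\E\Gamma\le(C/\eta)\sum_qq\cdot q^{-3/2}$. The sum over powers of two converges.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}

The first claim is part of Lemma~\ref{lem:jac}. For~\eqref{eq:cov}, apply~\eqref{eq:stein} to $\phi(w)=\log(w+\delta)$ and let $\delta\downarrow0$. Dominated convergence applies by~\eqref{eq:crude}.

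For $\mu$ with $\zeta(\mu)$ positive, define the nonnegative quantities
\[
Q(\mu)=\sum_i\pi_iz_i^2f_i^2/w_i,\qquad S(\mu)=\sum_g\mu_g(1-\|\alpha^*_g\|^2).
\]
Since $\pi_if_i=(\alpha_i^*)^2(\zeta_i(\mu)-\zeta_i^*)$, condition~\eqref{eq:kkt} for $\mu^*$ gives $\sum_g(\mu_g-\mu_g^*)=\sum_i\pi_if_i+S(\mu)$. Using $1-1/w_i=f_i-f_i^2/w_i$, we find
\begin{equation}\label{eq:delta}
\Delta(\mu)=\sum_i\pi_i\big[z_i^2(1-1/w_i)-f_i\big]-S(\mu)=A(\mu)-Q(\mu)-S(\mu).
\end{equation}

\emph{Lower bound.} Apply~\eqref{eq:stein} to $\phi(w)=1/(w+\delta)$ to get $\E[z_i^2/(w_i+\delta)]\ge\E[(1-h_i)/(w_i+\delta)]$. By monotone convergence, this also holds for $\delta=0$. The first expression in~\eqref{eq:delta} then gives
\[
\E\Delta\le\sum_i\pi_i\E\Big[2-w_i-\frac{1-h_i}{w_i}\Big]\le\sum_i\pi_i\E\big[2-2\sqrt{1-h_i}\big]\le2\,\E\sum_i\pi_ih_i .
\]

\emph{Upper bound.} At a minimizer, $\Delta\ge0$. Together with~\eqref{eq:delta}, and with~\eqref{eq:stein} for $\phi(w)=w-1$, this gives
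\begin{equation}\label{eq:basic}
\Delta\le A,\qquad Q\le A,\qquad \E A=\E\sum_i\pi_ih_iw_i<\infty .
\end{equation}
Now let $\phi(w)=(w-1)^2/(w+1)$. We have $\phi(w)\le(w-1)^2/w$ and $-3\le\phi'\le1$. So~\eqref{eq:stein} and~\eqref{eq:basic} yield
\begin{equation}\label{eq:phi}
\E\sum_i\pi_i\phi(w_i)=\E\sum_i\pi_i\big[z_i^2\phi(w_i)-h_iw_i\phi'(w_i)\big]\le\E Q+3\,\E A\le4\,\E A .
\end{equation}
Since $\phi(w)\ge1-3w$, we have $h_i\le3h_iw_i+\phi(w_i)$. Summing with weights $\pi_i$ gives $\E\sum_i\pi_ih_i\le7\,\E A$. \qed

\subsection{Proof of Theorem~\ref{thm:windows}}\label{app:windows}

Shift the indices so that $H=\{1,\dots,mL+r\}$, where $0\le r<L$ and $b$ divides $r$. Divide $Y$ and $\lambda$ by $\sqrt{L(\tau^2+\sigma^2/n)}$. Then $Y_i=s_iz_i$, and
\begin{equation}\label{eq:norm}
\lambda\le\tfrac12,\qquad s_i^2=\frac1L\ \text{ on }H,\qquad s_i^2\le\frac{\lambda^2}{900(L+\log|\G|)}\ \text{ off }H .
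\end{equation}

If $\sigma=0$, then $Y$ vanishes off $H$. In this case, apply Lemma~\ref{lem:var} to the windows inside $H$, and extend $\alpha$ by zero. Any other window meets $H$ in a proper subset of the first or last window of $H$, and so has $\|\alpha_g\|<1$. Hence $\alpha$ remains a subgradient for the full collection, and by~\eqref{eq:align} no other window is used. So when $\sigma=0$ we may assume $\I=H$. In both cases, \eqref{eq:scale} now holds. The minimizer $\mu$ is unique, because the indicators of the windows are linearly independent.

Throughout this proof, we multiply $\pi_i,A,Q,S$ and $\Delta$ by $L$. This does not affect~\eqref{eq:sandwich} or \eqref{eq:stein2}--\eqref{eq:phi}.

\paragraph{Step 1: the reference fit.}
Since $\lambda<1$, there is a $\Lambda>0$ such that
\[
\frac rL\Big(\lambda+\frac{m\Lambda}{m+1}\Big)^{-2}+\Big(1-\frac rL\Big)(\lambda+\Lambda)^{-2}=1 .
\]
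Then $\lambda+m\Lambda/(m+1)\le1\le\lambda+\Lambda$. So both of these numbers lie in $[2/3,3/2]$, and $\Lambda\ge1/2$. For $t=0,\dots,m-1$, let $\mu^*$ put
\begin{equation}\label{eq:mustar}
\text{mass }\Lambda\frac{m-t}{m+1}\text{ on }g_{tL}\qquad\text{and mass }\Lambda\frac{t+1}{m+1}\text{ on }g_{tL+r},
\end{equation}
adding the two masses if $r=0$.

Split $H$ into two \emph{strips}. A strip with offset $o$, width $\ell$ and $k$ rows consists of the predictors
\[
(t,x):=o+(t-1)L+x,\qquad 1\le t\le k,\quad1\le x\le\ell .
\]
The first strip has $(o,\ell,k)=(0,r,m+1)$ and may be empty. The second has $(o,\ell,k)=(r,L-r,m)$. From~\eqref{eq:mustar}, $\zeta^*$ equals $\lambda+m\Lambda/(m+1)$ on the first strip, $\lambda+\Lambda$ on the second, and $\lambda$ off $H$.

By the choice of $\Lambda$, every window inside $H$ has $\|\alpha_g^*\|=1$. The vector $\alpha^*$ has period $L$ on $H$, and by~\eqref{eq:norm} its entries off $H$ are smaller than all its entries on $H$. So every other window has $\|\alpha_g^*\|\le1$, and $\mu^*$ satisfies~\eqref{eq:kkt} for the input $s$. On each strip, $\pi_i=1/\zeta_i^*$ is a constant in $[2/3,3/2]$. Off $H$, we have $\pi_i\le1$ and $0\le\pi_if_i\le\zeta_i-\lambda$.

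\paragraph{Step 2: the fit is bounded.}
Let $O_i$ be the union of the windows containing $i$. Two windows cover it, so $\|\alpha_{O_i}\|^2\le2$. By~\eqref{eq:kkt},
\[
\zeta_i-\lambda=\sum_{g\ni i}\mu_g\|\alpha_g\|^2\le\sum_{j\in O_i}\zeta_j\alpha_j^2=\sum_{j\in O_i}Y_j\alpha_j\le\sqrt2\,\|Y_{O_i}\| .
\]
For a window $g$, let $K_g=\max_{i\in g}\zeta_i$. The sets $O_i$, $i\in g$, contain at most $3L$ predictors in total, and all $s_j^2\le1/L$. Gaussian concentration gives $\PP(K_g>3+2x)\le e^{-Lx^2}$ for $x\ge0$. Hence
\begin{equation}\label{eq:K}
\PP(K_g>5)\le e^{-L},\qquad \E K_g^4\le C,\qquad \E\big[K_g^4\,1\{K_g>5\}\big]\le Ce^{-L}.
\end{equation}
If $i\in H$ and $\zeta_i\le5$, then $f_i^2\le9\phi(w_i)$, with $\phi$ as in~\eqref{eq:phi}. Since $|H|e^{-L}\le Cm$, we conclude that
\begin{equation}\label{eq:f2}
\E\|f_H\|^2\le C(\E A+m).
\end{equation}

\paragraph{Step 3: little happens outside $H$.}
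A window $g$ disjoint from $H$ can be used only if $\|Y_g\|\ge\lambda$. By~\eqref{eq:norm} and $\E e^{z_1^2/4}=\sqrt2$, this has probability at most $e^{-2L}|\G|^{-2}$.

Next, consider a window $g_{-x}$ that overhangs the left end of $H$ by $x$, where $1\le x<L$. If it is used, then $\|\alpha_{g_{-x}}\|=1\ge\|\alpha_{g_0}\|$. Cancel the common entries. When $K_{g_0}\le5$, we obtain
\[
\frac1{900L}\sum_{i=1-x}^{0}z_i^2\ \ge\ \frac1{25L}\sum_{i=L-x+1}^{L}z_i^2 .
\]
The two sums are independent $\chi^2_x$ variables. By Chernoff's bound, the first exceeds $36$ times the second with probability at most $(2/19)^{x/2}\le e^{-x}$. So $g_{-x}$ is used with probability at most $2e^{-x}$. The right end is symmetric.

Let $R$ be the largest overhang of a used window that meets $H$, with $R=0$ if there is none. We have shown that $\PP(R\ge x)\le Ce^{-x}$. Let $E_i$ be the event that $i$ lies in a used window, which is the event $\bh_i\ne0$. The two estimates give
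\[
\sum_{i\notin H}\PP(E_i)^{1/2}\le C\sum_{x\ge1}e^{-x/2}+Le^{-L}\le C .
\]
This proves the first part of~\eqref{eq:supp}. For $i\notin H$, both $f_i$ and $h_i$ vanish outside $E_i$. Put $A_H=\sum_{i\in H}\pi_i\xi_if_i$. By the Cauchy--Schwarz inequality and~\eqref{eq:K},
\begin{equation}\label{eq:outside}
\E\sum_{i\notin H}h_i\le C,\qquad \E|A-A_H|\le C .
\end{equation}
Theorem~\ref{thm:general} therefore gives
\begin{equation}\label{eq:reduce}
\tfrac13\,\E\Delta\le\E M(\bh)\le C(\E A+1).
\end{equation}

\paragraph{Step 4: cell lengths.}
Both remaining bounds use the same scales. Define
\[
a=b\left\lceil\frac{\min(m^2,L^{2/3})}{b}\right\rceil,\qquad a_j=2^{\lfloor(j-1)/m\rfloor}a\quad(j\ge1),\qquad J=m\log\Big(1+\frac L{ma}\Big).
\]
The lengths $a_j$ are multiples of $b$ and double after every $m$ terms. Since $a\le L$, we have $J\ge\log2$. With $q=L^{1/3}/m$, we have $L/(ma)\asymp\min(D/m,\max(q,q^3))$. Also $\log(1+\max(q,q^3))\asymp\log(1+q)$. Thus
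\begin{equation}\label{eq:J}
mJ\asymp\Psi .
\end{equation}
If $a>b$, then $a\le2\min(m^2,L^{2/3})$ and $J\ge m\log(1+q/2)\ge c\min(m,L^{1/3})$. So
\begin{equation}\label{eq:a}
a=b\qquad\text{or}\qquad\sqrt a\le CJ .
\end{equation}
Finally, comparison with an integral and summation of a geometric series give
\begin{equation}\label{eq:sums}
\sum_{j\le N}a_j\asymp ma(2^{N/m}-1),\qquad\sum_{j'\ge j}a_{j'}^{-1/2}\le4m\,a_j^{-1/2}.
\end{equation}

\paragraph{Step 5: the upper bound.}
Fix a nonempty strip, and let $\|f\|$ denote the norm of $f$ on that strip. For $0\le t\le k$ and $1\le x<\ell$, let $\nu_{t,x}$ be the mass that $\mu$ gives to $g_{o+(t-1)L+x}$, divided by the value of $\zeta^*$ on the strip. Set $\nu_{t,x}=0$ if that set is not in $\G$. Then
\begin{equation}\label{eq:incr}
f(t,x+1)-f(t,x)=\nu_{t,x}-\nu_{t-1,x},\qquad1\le t\le k .
\end{equation}
For fixed $t$, these windows all contain the predictor $o+tL$. So~\eqref{eq:K} gives
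\begin{equation}\label{eq:mass}
\E\Big(\sum_x\nu_{t,x}\Big)^2\le C .
\end{equation}

Partition $\{1,\dots,\ell\}$ into cells by working inward alternately from the left and the right, with nominal lengths $a_1,a_1,a_2,a_2,\dots$. Truncate the last cell if necessary. By~\eqref{eq:sums}, there are at most $CJ$ cells. Put $\theta(x)=\sqrt{a_j}$ if $x$ and $x+1$ lie in one cell of nominal length $a_j$, and $\theta(x)=0$ if they lie in different cells. Apply Lemma~\ref{lem:string} to each cell in each row, and use~\eqref{eq:incr}. For $0<\eta\le1$, this gives
\begin{equation}\label{eq:cells}
\E\sum_{t,x}\xi(t,x)f(t,x)\le\frac{CmJ}\eta+\eta\,\E\|f\|^2+2\,\E\sum_{t=0}^k\sum_x\theta(x)\nu_{t,x}.
\end{equation}

To bound the last term, let $d(x)=\min(x,\ell-x)$ and
\[
G(x)=\Big(\sqrt{4d(x)/m}-\sqrt a\Big)_+,\qquad0\le x\le\ell .
\]
Suppose $x$ and $x+1$ share a cell with $a_j\ge2a$. At least $j-1$ full cells lie on each side of it, so $d(x)\ge m(a_j-a)\ge ma_j/2$. Hence $\theta(x)\le\sqrt2\,G(x)$. Suppose instead that they share a cell with $a_j=a$. By~\eqref{eq:a}, either $\theta(x)\le CJ$, or $a=b$. In the latter case $b$ does not divide $x$, so $\nu_{t,x}=0$. With $T_t=\sum_xG(x)\nu_{t,x}$, it follows from~\eqref{eq:mass} that
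\begin{equation}\label{eq:theta}
\E\sum_{t=0}^k\sum_x\theta(x)\nu_{t,x}\le CmJ+\sqrt2\,\E\sum_{t=0}^kT_t .
\end{equation}

Since $G(0)=G(\ell)=0$, equation~\eqref{eq:incr} and summation by parts give
\[
T_t-T_{t-1}=-\sum_{x=1}^\ell\big(G(x)-G(x-1)\big)f(t,x).
\]
Moreover,
\[
\gamma^2:=\sum_{x=1}^\ell\big(G(x)-G(x-1)\big)^2\le\int_0^\ell G'(x)^2dx\le\frac2m\log\Big(1+\frac{2L}{ma}\Big)\le\frac{4J}{m^2}.
\]
Thus $T_t\le T_0+\gamma\sqrt k\,\|f\|$, and so
\[
\sum_{t=0}^kT_t\le(k+1)T_0+C\sqrt{mJ}\,\|f\| .
\]
The window belonging to $\nu_{0,x}$ overhangs $H$ by $L-o-x\ge d(x)$. Hence $T_0\le2\sqrt R\sum_x\nu_{0,x}$, and $\E T_0\le C$ by Step~3 and~\eqref{eq:mass}.

Combining these bounds with~\eqref{eq:theta}, we see that the left side of~\eqref{eq:cells} is at most $CmJ/\eta+2\eta\,\E\|f\|^2$. Multiply by the value of $\pi_i$ on the strip and add the two strips. By~\eqref{eq:outside} and~\eqref{eq:f2},
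\[
\E A\le CmJ/\eta+C\eta(\E A+m).
\]
As $\E A$ is finite, a small absolute $\eta$ gives
\begin{equation}\label{eq:EA}
\E A\le CmJ .
\end{equation}
By~\eqref{eq:reduce} and~\eqref{eq:J}, this proves the upper bound in~\eqref{eq:main}.

If $i\in H$ and $\bh_i=0$, then $\zeta_i=\lambda$, so $w_i\le3/4$ and $f_i^2\ge1/16$. The second part of~\eqref{eq:supp} now follows from~\eqref{eq:f2} and~\eqref{eq:EA}.

\paragraph{Step 6: the lower bound.}
Consider the $m$ disjoint windows $g_0,g_L,\dots,g_{(m-1)L}$. By the Paley--Zygmund inequality, each has $\|Y_g\|>1/2\ge\lambda$ with probability at least $3/16$. When this happens, \eqref{eq:kkt} forces some used window to meet $g$. A window meets at most two of these $m$ windows, so $\E M(\bh)\ge cm$. This settles~\eqref{eq:main} when $J$ is bounded by an absolute constant, and in that case~\eqref{eq:prob} is vacuous for $C$ large. We may thus assume that $J$ is large.

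Choose a strip with $\ell\ge L/2$, and write $\zeta^*$ for the constant value on it. From its left end, lay down as many consecutive full cells $I_1,\dots,I_N$ of lengths $a_1,\dots,a_N$ as will fit. By~\eqref{eq:sums}, $N\ge cJ$. Let $x_j$ be the right endpoint of $I_j$, with $x_0=0$. Put $\omega_t=\min(t,k-t)/k$ for $0\le t\le k$. For $1\le t<k$, define
\[
Z_{t,j}=a_j^{-1/2}\sum_{x\in I_j}\big(\xi(t+1,x)-\xi(t,x)\big),\qquad e_{t,j}=1\{Z_{t,j}>0\},
\]
and set $e_{0,j}=e_{k,j}=0$.

We build a trial point $\widetilde\mu$ from $\mu^*$. Fix $0<\delta\le1/18$. For each $1\le t<k$ and $j\le N$, remove the mass $\delta\zeta^*\omega_ta_j^{-1/2}$ from the window $g_{o+(t-1)L}$. Give it to the same window shifted right by $x_j$ if $e_{t,j}=1$, and shifted right by $x_{j-1}$ otherwise. All of these windows lie inside $H$, so $S(\widetilde\mu)=0$.

We check that $\widetilde\mu\ge0$. Since $N\le L/a$ and $a\ge\min(m^2,L^{2/3})$, \eqref{eq:sums} gives
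\[
\sum_{j\le N}a_j^{-1/2}\le\min(4m,L/a)\,a^{-1/2}\le4 .
\]
So at most $6\delta\omega_t\le\omega_t/3$ is removed from $g_{o+(t-1)L}$. By~\eqref{eq:mustar} and $\Lambda\ge1/2$, that window initially has mass at least $\omega_t/3$.

The vector $\widetilde f$ corresponding to $\widetilde\mu$ vanishes outside the cells. For $x\in I_j$,
\[
\widetilde f(t,x)=\delta a_j^{-1/2}\big[(\omega_{t-1}-\omega_t)\kappa_j+\omega_{t-1}e_{t-1,j}-\omega_te_{t,j}\big],\qquad\kappa_j=\sqrt{a_j}\sum_{j<j'\le N}a_{j'}^{-1/2}\le4m .
\]
As $|\omega_{t-1}-\omega_t|\le1/m$, we get $|\widetilde f(t,x)|\le5\delta a_j^{-1/2}\le1/2$. So~\eqref{eq:delta} gives
\[
\Delta\ge\Delta(\widetilde\mu)\ge\frac1{\zeta^*}\sum_{j\le N}U_j,\qquad U_j=\sum_{t=1}^k\sum_{x\in I_j}\big(\xi\widetilde f-2z^2\widetilde f^{\,2}\big)(t,x).
\]

The variable $U_j$ depends only on the $z(t,x)$ with $x\in I_j$, so the $U_j$ are independent. Since $\widetilde f$ is constant on $I_j$ in each row, the bound on $|\widetilde f|$ gives $\E U_j^2\le Cm^2$. In $\sum\xi\widetilde f$, the term containing $\kappa_j$ has mean zero, and the remaining terms add up to $\delta\sum_t\omega_t(Z_{t,j})_+$. Each $Z_{t,j}$ is symmetric, with variance $4$ and a bounded fourth moment, so $\E(Z_{t,j})_+\ge c$. Also $\sum_t\omega_t\ge k/5$. Therefore
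\[
\E U_j\ge c\delta k-50\delta^2k .
\]
For a small absolute $\delta$, this is at least $cm$. Summing over $j$ and using Chebyshev's inequality, we obtain an absolute $c_1>0$ with
\begin{equation}\label{eq:gain}
\E\Delta\ge c_1mJ,\qquad\PP(\Delta\ge c_1mJ)\ge1-C/J .
\end{equation}
By~\eqref{eq:reduce} and~\eqref{eq:J}, this completes the proof of~\eqref{eq:main}.

\paragraph{Step 7: the bound in probability.}
Let $A'=\sum_{i\in H}\pi_ih_iw_i$. In~\eqref{eq:stein2}, split each term on the right according to whether $\zeta_i\le5$. By~\eqref{eq:basic}, \eqref{eq:K} and~\eqref{eq:EA},
\[
\E(A_H-A')^2\le C\big(\E Q+\E A+|H|e^{-L/2}\big)\le CmJ .
\]
On $H$ we have $\pi_iw_i\le9\zeta_i/4$. Since $\Delta\le A$, it follows that
\[
12M(\bh)\ge\Delta-|A-A_H|-|A_H-A'|-\frac94\sum_{i\in H}\zeta_i1\{\zeta_i>5\}.
\]
The first and last subtracted terms have expectation at most $Cm$, by~\eqref{eq:outside} and~\eqref{eq:K}. So each of the three subtracted terms exceeds $c_1mJ/4$ with probability at most $C/J$. Together with~\eqref{eq:gain} and~\eqref{eq:J}, this proves~\eqref{eq:prob}. \qed

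\subsection{Proof of Theorem~\ref{thm:regular}}

Rescale so that $s^2=1/L$ and $\lambda\le1/2$. The constant choice $\mu_g^*=(1-\lambda)/D$ satisfies~\eqref{eq:kkt} for the deterministic input, with $\zeta^*=\one$ and $\pi_i=1/L$. Every group has $\|\alpha^*_g\|=1$, so $S$ vanishes identically.

\emph{Upper bound.} We always have $M(\bh)\le|\G|=pD/L$, and $M(\bh)\le p$ by Lemma~\ref{lem:jac}. So we may assume $\log(2D)\le L$. Put $\xi(g)=\sum_{i\in g}\xi_i$. A minimizer satisfies $\sum_g\mu_g\le\Phi_Y(\mu^*)$, and $\mu_g\le\|Y_g\|$ by~\eqref{eq:kkt}. For any $u\ge0$, therefore,
\[
\sum_i\xi_i(\zeta_i-\lambda)=\sum_g\mu_g\xi(g)\le u\,\Phi_Y(\mu^*)+\sum_g\|Y_g\|(\xi(g)-u)_+ .
\]
The left side has expectation $L\,\E A$. Also $\E\Phi_Y(\mu^*)\le2p/L$ and $\E\|Y_g\|^2=1$.

For $0<\theta\le1/4$, we have $\E e^{\theta\xi(g)}\le e^{2L\theta^2}$ and $x_+^2\le2\theta^{-2}e^{\theta x}$. Taking $\theta=\frac14\sqrt{\log(2D)/L}$ and $u=9\sqrt{L\log(2D)}$ gives $\E(\xi(g)-u)_+^2\le CL/D^2$. Hence, by Theorem~\ref{thm:general},
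\[
\E M(\bh)\le7L\,\E A\le C\,\frac pL\sqrt{L\log(2D)} .
\]

\emph{Lower bound.} The problem separates over disjoint copies of a collection, so it suffices to treat $p=2L$. Let $\chi^1,\dots,\chi^D\in\{\pm1\}^{2L}$ be $D=\sqrt L$ distinct nonconstant rows of the Sylvester--Hadamard matrix. Take as groups the $2D$ sets $\{i:\chi^j_i=1\}$ and $\{i:\chi^j_i=-1\}$. This collection is regular, and each such pair is a partition.

Let $e_j$ be the sign of $\xi^T\chi^j$, and let $0<\delta\le1/2$. Starting from $\mu^*$, add $\delta e_j/D$ to the first group of pair $j$ and subtract it from the second. The resulting point $\widetilde\mu$ is nonnegative, and $\widetilde f=(\delta/D)\sum_je_j\chi^j$ has entries in $[-1/2,1/2]$. We have
\[
\E\,\xi^T\widetilde f\ge c\delta\sqrt L,\qquad\|\widetilde f\|^2=2\delta^2\sqrt L,\qquad
\E\Big|\sum_i\xi_i\widetilde f_i^{\,2}\Big|\le\frac{\delta^2}{D^2}\sum_{j,j'}\E\Big|\sum_i\xi_i\chi_i^j\chi_i^{j'}\Big|\le2\delta^2\sqrt L .
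\]
By~\eqref{eq:delta}, $L\,\E\Delta\ge(c\delta-8\delta^2)\sqrt L$. Choose $\delta$ small and apply~\eqref{eq:sandwich}. \qed

\subsection{Proof of Theorem~\ref{thm:asym}}

Apply Lemma~\ref{lem:var} on $H$, with $Y=\beta^0$ and $\lambda=0$, and call the resulting dual vector $\alpha^0$. As shown at the start of Appendix~\ref{app:windows}, the norm minimizing decomposition $\{v_g^0\}$ of $\beta^0$ is almost surely unique and uses only windows inside $H$.

We claim that almost surely $\|\alpha_g^0\|<1$ for each unused window $g\subseteq H$. On a neighborhood as in the proof of Lemma~\ref{lem:jac}, the vector $\alpha^2$ has differential $2W(I-\Pi)(\zeta\,dY/Y)$, whose range is $V^\perp$. By linear independence, $\one_g\notin V$. So $\|\alpha_g\|^2=\one_g^T\alpha^2$ has a nonvanishing gradient, and its level sets are null. This proves the claim.

Fix a $\beta^0$ with these properties. Let $\beta^k\to\beta^0$, and let $\{v_g^k\}$ and $\alpha^k$ be a norm minimizing decomposition and a subgradient for $\beta^k$. Both sequences are bounded. Every limit point of $\{v^k_g\}$ is a norm minimizing decomposition of $\beta^0$, so $v_g^k\to v_g^0$. Thus each window used by $\beta^0$ is eventually used by $\beta^k$.

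Every limit point of $\alpha^k$ is a subgradient at $\beta^0$. By~\eqref{eq:align}, it agrees with $\alpha^0$ on the windows used by $\beta^0$, and these cover $H$. So any other window inside $H$ eventually has $\|\alpha_g^k\|<1$, and then $v_g^k=0$ by~\eqref{eq:align}. The conclusion of the theorem therefore holds for all vectors in some neighborhood of $\beta^0$.

It remains to note that $\bh$ is consistent. The optimality condition for~\eqref{eq:ogl} reads
\[
\bh-\beta^0=(\X^T\X/n)^{-1}(\X^T\epsilon/n-\lambda\widehat\alpha),\qquad\max_i|\widehat\alpha_i|\le1,
\]
and the right side tends to zero in probability under Assumption~\ref{asm:asym}. Bounded convergence, applied to the average over $\beta^0$, finishes the proof. \qed

\end{document}
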